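\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1.}}{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\gap}{\mathrm{gap}}

\title{\bf From Eluder Sequences to Stars:\\ Regret Bounds for General Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits whose mean reward belongs to a known class $\F$. Our main result is that, for i.i.d.\ contexts, the eluder dimension in the bound of Russo and Van Roy~\cite{RV13} can be replaced by the star number $s$, which is never larger and can be arbitrarily smaller. For any action set, one algorithm has regret $O\bigl(\sqrt{sT\ln(|\F|T)}\bigr)$ in general and $O\bigl(s\ln(|\F|T)(\ln T)/\Delta\bigr)$ under a gap $\Delta$. Earlier bounds had $s^2$ in place of $s$. We also prove that the value function disagreement coefficient is at most $4s$, which answers a question of Foster, Rakhlin, Simchi-Levi and Xu~\cite{FRSX}. A lower bound valid for every class shows that no guarantee based on the differences between its members improves on ours by more than factors logarithmic in $|\F|$ and $T$.
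\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly observes a context, picks an action, and receives a noisy reward for that action only. Its regret is the expected reward it loses by not knowing the best action for each context. When contexts and actions are numerous, the learner has to generalize across them. The usual assumption that makes this possible is that the mean reward function belongs to a known class $\F$. One then asks which property of $\F$ determines the cost of exploration.

Let $T$ be the number of rounds and $K$ the number of actions. Without further structure, the regret is at most of order $\sqrt{KT\ln|\F|}$; see, e.g., \cite{FR20}. Russo and Van Roy~\cite{RV13} showed that optimistic algorithms replace $K$ by the \emph{eluder dimension} $e$ of $\F$, up to logarithmic factors. Informally, $e$ is the length of the longest sequence of points in which the value at each point cannot be inferred from the values at the \emph{preceding} points. It has become a standard complexity measure for bandits and reinforcement learning with function approximation.

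The \emph{star number} $s$ requires that each value cannot be inferred from the values at \emph{all the other} points. Hence $s\le e$, and the ratio is unbounded~\cite{FRSX,LKFS}. Hanneke and Yang~\cite{HY15} introduced the star number for binary classes and proved that it equals the worst-case disagreement coefficient. Foster, Rakhlin, Simchi-Levi and Xu~\cite{FRSX} extended both notions to real-valued classes. They bounded the disagreement coefficient by $O(s^2)$ (Theorem~2.7 therein), and left open whether a linear bound holds.

The square has propagated to the results that build on theirs. For i.i.d.\ contexts and a gap $\Delta$, the regret bound of~\cite{FRSX} is $\widetilde O(Ks^2\ln|\F|/\Delta)$. The decision-estimation coefficient with parameter $\gamma$ is known to be of order at most $\min\{s^2,e\}(\ln\gamma)^2/\gamma$~\cite[Section~6.2]{FKQR}, which gives regret $\widetilde O\bigl(\sqrt{\min\{s^2,e\}T\ln|\F|}\bigr)$. The same quadratic bound is used in active learning~\cite{ZN22,Zhu}. These guarantees in terms of $s$ are incomparable with those in terms of $e$, although $s$ is the smaller parameter.

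Our main result is that, with i.i.d.\ contexts, the star number can take the place of the eluder dimension. We give an algorithm, called PairElim, whose regret is $O\bigl(\sqrt{sT\ln(|\F|T)}\bigr)$ in general and $O\bigl(s\ln(|\F|T)(\ln T)/\Delta\bigr)$ under a gap. The second bound improves on~\cite{FRSX} by a factor $Ks$, up to logarithms. The algorithm does not know $s$, $\Delta$ or the context distribution, and the action set may be infinite. For problems without contexts, we complement this with a lower bound for every class.

We also remove the square from the two structural bounds. The disagreement coefficient is at most $4s$, and it agrees up to constants with a simple variant of the star number. The decision-estimation coefficient is $O\bigl((s/\gamma)\ln(\gamma/s)\bigr)$ for $\gamma\ge2s$, and this order is attained. The latter result yields a regret bound for adversarial contexts.

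A simple setting in which the two parameters differ is pricing. A seller who is refused at one price learns nothing about lower prices, so a decreasing sequence of prices is a long eluder sequence. On the other hand, the answers at two adjacent prices can confirm a conjectured valuation. The star number is at most two for this class, and for any class whose members are ordered pointwise.

\section{Learning model, notation, and preliminaries}\label{s:prel}

A \emph{point} is a pair $z=(x,a)$ of a context and an action. The learner knows a finite class $\F$ of measurable real functions on points, with $|f(z)-f'(z)|\le1$ for all $f,f'\in\F$ and all $z$. Each $f\in\F$ comes with a measurable greedy policy $\pi_f(x)\in\arg\max_a f(x,a)$. We assume $|\F|\ge2$ and $T\ge2$.

In round $t$ the learner sees $x_t$, plays $a_t$, and observes $r_t=f^*(z_t)+\xi_t$, where $z_t=(x_t,a_t)$ and $f^*\in\F$ is unknown. Conditionally on $z_t$ and the past, the noise satisfies $\E\,e^{\lambda\xi_t}\le e^{\lambda^2/8}$ for all real $\lambda$. This covers rewards in $[0,1]$ and Gaussian noise of variance $1/4$. The regret is
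\[
\Reg_T=\sum_{t=1}^T\E[R_t],\qquad R_t=f^*\bigl(x_t,\pi_{f^*}(x_t)\bigr)-f^*(x_t,a_t).
\]
In the \emph{adversarial} setting, $x_t$ may depend on the past in any way. In the \emph{stochastic} setting, it is drawn independently from an unknown distribution $D$. A problem \emph{without contexts} is one in which $D$ is a point mass. We write $\gap(x)$ for the infimum of the positive values of $f^*(x,\pi_{f^*}(x))-f^*(x,a)$.

Fix a center $h\in\F$ and a scale $\Delta>0$. A \emph{star} of size $m$ consists of points $z_1,\dots,z_m$ and witnesses $f_1,\dots,f_m\in\F$ such that the differences $g_i=f_i-h$ satisfy
\begin{equation}\label{e:star}
|g_i(z_i)|>\Delta\qquad\text{and}\qquad\sum_{j\ne i}g_i(z_j)^2\le\Delta^2\qquad\text{for all }i.
\end{equation}
Deleting points from a star leaves a star. The star is \emph{flat} if in addition $|g_i(z_i)|\le4\Delta$ for all $i$.

The \emph{star number} $s_h(\Delta)$ is the largest size of a star with center $h$ at some scale at least $\Delta$. We write $b_h(\Delta)$ for the largest size of a flat star with center $h$ at scale exactly $\Delta$, so that $b_h(\Delta)\le s_h(\Delta)$. Without a subscript, $s$ and $b$ denote the maxima over $h\in\F$. The eluder dimension, in the form used in~\cite{FRSX,LKFS}, is obtained by summing over $j<i$ in~(\ref{e:star}).

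For a distribution $P$ on points, let $U_P(\Delta,\varepsilon)$ be the set of points $z$ for which some $f\in\F$ has $|f(z)-h(z)|>\Delta$ and $\E_P(f-h)^2\le\varepsilon^2$. The worst-case \emph{disagreement coefficient} of~\cite{FRSX} is
\[
\theta_h(\Delta_0)=\sup_P\ \sup_{\Delta\ge\Delta_0,\ \varepsilon>0}\ \frac{\Delta^2}{\varepsilon^2}\,P\bigl(U_P(\Delta,\varepsilon)\bigr).
\]
Finally, for a class without contexts, the \emph{decision-estimation coefficient}~\cite{FKQR} for the square loss is
\[
\dec_\gamma(\F)=\sup_{\bar f}\ \inf_p\ \max_{f\in\F}\ \E_{a\sim p}\Bigl[f(\pi_f)-f(a)-\gamma\bigl(f(a)-\bar f(a)\bigr)^2\Bigr].
\]
Here $p$ ranges over distributions on actions and $\bar f$ over all real functions of the action.

\section{Bounds without Assumptions on Contexts: The Adversarial Setting}\label{s:adv}

For a binary class, condition~(\ref{e:star}) has a graph-theoretic meaning. Take as vertices the pairs $(z,g)$ with $g\in\F-h$ and $g(z)\ne0$, and draw an arc from $(z',g')$ to $(z,g)$ when $g(z')\neq0$. Stars are then independent sets, and eluder sequences are orderings of induced acyclic subgraphs. Alon, Cesa-Bianchi, Gentile and Mansour~\cite{ACGM} replaced the second notion by the first for directed feedback graphs, using Tur\'an's lower bound on the density of arcs. We need the following weighted form of that density bound. Its proof is a standard deletion argument~\cite{AS}.\footnote{Proofs are collected in the appendix.}

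\begin{lemma}\label{l:turan}
Let $(Z,g)$ be a random pair with $g\in\F-h$ and $|g(Z)|>\Delta$ almost surely. Let $Z'$ have the law of $Z$ and be independent of $(Z,g)$. Then
\[
\E\bigl[g(Z')^2\bigr]\ge\frac{\Delta^2}{4s_h(\Delta)}.
\]
If also $|g(Z)|\le4\Delta$ almost surely, then $s_h(\Delta)$ can be replaced by $b_h(\Delta)$.
\end{lemma}

The first consequence answers the question of~\cite{FRSX}. It also gives a real-valued counterpart, up to constants, of the identity in~\cite{HY15}.

\begin{theorem}\label{t:theta}
For every $h\in\F$ and $\Delta_0>0$, we have $\theta_h(\Delta_0)\le4s_h(\Delta_0)$. Moreover,
\[
\frac1{17}\sup_{\Delta\ge\Delta_0}b_h(\Delta)\ \le\ \theta_h(\Delta_0)\ \le\ 5\sup_{\Delta\ge\Delta_0}b_h(\Delta).
\]
\end{theorem}

These two statements also hold for infinite classes whenever witnesses can be chosen measurably, for instance for countable classes. The uniform convergence assumption of~\cite{FRSX} is not needed. Thus the guarantees in~\cite{FRSX,ZN22} that are linear in this disagreement coefficient are linear in the star number.

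We next turn to the decision-estimation coefficient.

\begin{theorem}\label{t:dec}
For every class without contexts, every $\gamma>0$ and every integer $J\ge1$,
\[
\dec_\gamma(\F)\le2^{-J}+\frac{8J\,s(2^{-J})}{\gamma}.
\]
Conversely, for every integer $n\ge2$ and every $\gamma\ge4n$, there is a finite class with $s(\Delta)\le15n$ for all $\Delta>0$ and
\[
\dec_\gamma(\F)\ge\frac{n\lfloor\log_4(\gamma/n)\rfloor}{20\gamma}.
\]
\end{theorem}

Taking $J=\lceil\log_2(\gamma/s)\rceil$ gives the order $(s/\gamma)\ln(\gamma/s)$, and the second part shows that the logarithm is necessary. Since $s\le e$, the theorem improves both terms of the minimum in the bound of~\cite{FKQR}.

The reduction to online regression of~\cite{FR20,FKQR} now gives a regret bound. It involves only the star numbers of the classes $\F_x=\{f(x,\cdot):f\in\F\}$, which are at most $\min\{s,K\}$.

\begin{corollary}\label{c:adv}
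Let $J=\lceil\log_2T\rceil$, and let $\sigma\ge1$ bound the star number of every $\F_x$ at scale $2^{-J}$. In the adversarial setting, there is an algorithm with
\[
\Reg_T\le1+14\sqrt{\sigma JT\ln|\F|}.
\]
\end{corollary}

This bound does not improve in the presence of a gap. For adversarial contexts, the gap-dependent lower bounds of~\cite{FRSX} involve eluder sequences. We therefore move to stochastic contexts.

\section{Algorithms with Pairwise Exploration: The Stochastic Setting}\label{s:stoch}

The pricing example shows that optimistic algorithms, for which the eluder dimension was designed, admit no comparable bound in terms of the star number.

\begin{fact}\label{f:ucb}
For $a,i\in\{1,\dots,K\}$, let $f_i(a)=\bigl(\frac12+\frac a{2K}\bigr)\Ind{a\le i}$. This class has $s(\Delta)\le2$ for all $\Delta$. Let $f^*=f_1$ and let the rewards be noiseless. Suppose an algorithm plays a maximizer of $\max_{f\in C_t}f(a)$, where $C_t\subseteq\F$ contains every function consistent with the past rewards. Then $\Reg_T\ge\frac12\min\{T,K-1\}$.
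\end{fact}

PairElim (Algorithm~\ref{a:pair}) keeps a set $V_t$ of functions with small square loss, as in~\cite{FADLS,FRSX}. For a context $x$, define the plausible actions, a distance, and a width by
\[
A_t(x)=\{\pi_f(x):f\in V_t\},\qquad
\rho_{t,x}(f,f')=\max_{a\in A_t(x)}|f(x,a)-f'(x,a)|,\qquad
W_t(x)=\max_{f,f'\in V_t}\rho_{t,x}(f,f').
\]
We say that $x$ has \emph{level} $j\ge1$ in round $t$ if $2^{-j}<W_t(x)\le2^{1-j}$. For any $j\ge1$, the set of far pairs is
\[
P^j_t(x)=\bigl\{(f,f')\in V_t\times V_t:\rho_{t,x}(f,f')>2^{-j}\bigr\}.
\]
The algorithm draws a far pair from exponential weights and plays a plausible action that separates the two functions. Sampling pairs of hypotheses, and measuring progress by the weight of the far pairs, are ideas from active learning~\cite{SOS,Das,GKR,TD}. Here we keep one such weight for every context and level, and use Lemma~\ref{l:turan} to show that the actions played in some contexts reduce the weights of the others.

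\begin{algorithm}[t]
\textbf{Parameter:} $\beta>0$.\quad\textbf{Initialize:} $V_0=\F$.\\
\textbf{For} $t=1,2,\dots$:
\begin{enumerate}
\item Set $L_t(f)=\sum_{\tau<t}(f(z_\tau)-r_\tau)^2$ and $V_t=\bigl\{f\in V_{t-1}:L_t(f)\le\min_{h\in V_{t-1}}L_t(h)+2\beta\bigr\}$.
\item Observe $x_t$. If $W_t(x_t)=0$, play any $a_t\in A_t(x_t)$ and go to Step~5.
\item Let $j$ be the level of $x_t$. Draw $(f,f')\in P_t^j(x_t)$ with probability proportional to\\ $\exp\bigl(-(L_t(f)+L_t(f'))/2\bigr)$.
\item Play an action $a_t\in A_t(x_t)$ maximizing $|f(x_t,a)-f'(x_t,a)|$.
\item Observe $r_t$.
\end{enumerate}
\caption{PairElim}\label{a:pair}
\end{algorithm}

\begin{theorem}\label{t:main}
In the stochastic setting, run PairElim with $\beta=\ln(|\F|T)$. There is an absolute constant $C$ such that, for every $t\le T$ and every $\varepsilon\in\{1,\frac12,\frac14,\dots\}$,
\[
\E[R_t]\le2\varepsilon\,D\bigl(\gap(x)\le2\varepsilon\bigr)+\frac{C\,s_{f^*}(\varepsilon/2)\,\beta}{\varepsilon t}+\frac2T.
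\]
\end{theorem}

Only stars centered at the true function enter the bound. Since $\varepsilon$ is not a parameter of the algorithm, the following guarantees hold simultaneously.

\begin{corollary}\label{c:rates}
Under the assumptions of Theorem~\ref{t:main}, let $s=\max\bigl\{1,s_{f^*}\bigl(1/(2\sqrt T)\bigr)\bigr\}$.
\begin{enumerate}
\item For every $D$, we have $\Reg_T=O\bigl(\sqrt{s\beta T}\bigr)$.
\item If $\gap(x)\ge\Delta$ almost surely, where $0<\Delta\le1$, then $\Reg_T=O\bigl(1+s_{f^*}(\Delta/8)\,\beta(\ln T)/\Delta\bigr)$. Without contexts, the factor $\ln T$ can be dropped.
\item If $D(\gap(x)\le u)\le cu^\kappa$ for all $u>0$, where $c,\kappa>0$, then $\Reg_T=O_{c,\kappa}\bigl((s\beta)^{\frac{1+\kappa}{2+\kappa}}\,T^{\frac1{2+\kappa}}\bigr)$.
\end{enumerate}
\end{corollary}

On the instance of Fact~\ref{f:ucb}, for example, the regret is $O(\ln(KT))$.

For rewards in $[0,1]$, the first bound extends to infinite classes. Run PairElim on a $T^{-2}$-cover $\F'\subseteq\F$ in the supremum norm, replacing $r_t$ by a Bernoulli variable of mean $r_t$. The histories under $f^*$ and under its nearest element of $\F'$ are within $1/T$ in total variation, and every greedy action has regret at most $2$. Hence the bound holds with $|\F'|$ in place of $|\F|$ and with the star number maximized over centers.

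The first bound cannot be improved in general. A class of linear functions in dimension $d$ has star number at most $2d$ (Lemma~\ref{l:linear} in the appendix). For the action set $[-1,1]^d$, the parameters $\{\pm T^{-1/2}\}^d$ and standard Gaussian noise, every algorithm has regret $\Omega(d\sqrt T)$ for some parameter~\cite[Theorem~24.1]{LS}. After halving the rewards, this matches our bound up to a constant whenever $d^2\le T\le2^d$.

There is also a lower bound for each individual class. Let $\F$ be a class without contexts. A \emph{variant} of $\F$ is obtained as follows. Keep a finite subset of the actions, replace each $f$ by $c+\omega f$ for a fixed function $c$ and a fixed sign $\omega$, and add one action whose mean is zero under every function. These operations increase neither the cardinality, the eluder dimension, the star number nor the disagreement coefficient. Any regret bound that is monotone in such quantities must therefore hold for all variants at once.

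Let $\mathcal R_T(\F)$ be the supremum over variants of the minimax regret under Gaussian noise of variance $1/4$, and put
\[
\Lambda_T(\F)=\sup_{\Delta>0}\ \min\Bigl\{\Delta T,\ \frac{b(\Delta)}{\Delta}\Bigr\}.
\]

\begin{theorem}\label{t:char}
Every finite class $\F$ without contexts satisfies
\[
\frac{\Lambda_T(\F)}{2304}\ \le\ \mathcal R_T(\F)\ \le\ 4+2688\,\lceil\log_2T\rceil\,\ln(|\F|T)\,\Lambda_T(\F),
\]
and PairElim achieves the upper bound.
\end{theorem}

Some dependence on $|\F|$ between the two sides is unavoidable, since $\Lambda_T\le\sqrt{2dT}$ in the linear example.

\section{Conclusions and open questions}

We have shown that the disagreement coefficient and the decision-estimation coefficient grow linearly with the star number, and that with stochastic contexts the star number replaces the eluder dimension in both worst-case and gap-dependent regret bounds. Three questions remain.
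\begin{enumerate}
\item PairElim enumerates pairs of functions, whereas the algorithms of~\cite{FADLS,FRSX} only call a regression oracle. We do not know whether Theorem~\ref{t:main} can be matched in that model.
\item With contexts, the gap-dependent bound contains both $\beta$ and $\ln T$. We do not know whether their product is necessary.
\item Corollaries~\ref{c:adv} and~\ref{c:rates} are achieved by different algorithms. It would be useful to obtain both from one algorithm.
\end{enumerate}

\appendix

\section{Technical lemmas and proofs}

\begin{proofof}{Lemma~\ref{l:turan}}
Let $s=s_h(\Delta)$, or $s=b_h(\Delta)$ in the flat case. One realization of $(Z,g)$ is a star of size one, so $s\ge1$, and we may assume $s<\infty$. Put $q=\E[g(Z')^2]/\Delta^2$.

Draw $2s$ independent copies $(Z_i,g_i)$, and call $i$ good if $\sum_{j\ne i}g_i(Z_j)^2\le\Delta^2$. By Markov's inequality, each index is good with probability at least $1-(2s-1)q$. The good indices form a star, which is flat in the flat case, so there are at most $s$ of them. Hence $2s\bigl(1-(2s-1)q\bigr)\le s$, that is, $q\ge1/(4s-2)$.
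\end{proofof}

\begin{proofof}{Theorem~\ref{t:theta}}
Fix $P$, $\Delta\ge\Delta_0$ and $\varepsilon$ such that $U=U_P(\Delta,\varepsilon)$ has positive probability. For $z\in U$, choose $g_z\in\F-h$ with $|g_z(z)|>\Delta$ and $\E_Pg_z^2\le\varepsilon^2$. Draw $Z$ and $Z'$ independently from $P$ conditioned on $U$. Lemma~\ref{l:turan} gives
\[
\frac{\Delta^2}{4s_h(\Delta)}\le\E\bigl[g_Z(Z')^2\bigr]\le\frac{\varepsilon^2}{P(U)},
\]
which proves the first claim.

Next, split $U$ into the sets $U_i=\{z\in U:4^i\Delta<|g_z(z)|\le4^{i+1}\Delta\}$ for $i\ge0$. The same argument, using the flat case of the lemma, gives $P(U_i)\le4\,b_h(4^i\Delta)\,\varepsilon^2/(16^i\Delta^2)$. Since $4\sum_{i\ge0}16^{-i}<5$, the upper bound in terms of $b_h$ follows.

Finally, take a flat star of size $m\ge1$ at scale $\Delta\ge\Delta_0$. Its points are distinct by~(\ref{e:star}). Let $P$ be uniform on them and let $\varepsilon^2=17\Delta^2/m$. Each witness has $\E_Pg_i^2\le\varepsilon^2$, so $P(U_P(\Delta,\varepsilon))=1$ and $\theta_h(\Delta_0)\ge m/17$.
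\end{proofof}

\begin{proofof}{Theorem~\ref{t:dec}}
\emph{Upper bound.} As in~\cite{FKQR}, we pass to the Bayesian problem and use posterior sampling. Write $s=s(2^{-J})$, fix $\bar f$, and restrict $p$ to the finitely many greedy actions. By the minimax theorem, it is enough to bound the expected objective when $f$ is drawn from an arbitrary distribution and $p$ may depend on that distribution.

Let $f,f',h$ be independent draws from it, and let $p$ be the law of $a=\pi_{f'}$. By symmetry,
\[
\E\bigl[f(\pi_f)-f(a)\bigr]=\E\bigl[(f-h)(\pi_f)\bigr].
\]
Fix $h$. Let $\F_j=\{f:2^{-j}<|(f-h)(\pi_f)|\le2^{1-j}\}$, let $p_j$ be the probability of $\F_j$, and let $I_h=\E[(f-h)(\pi_{f'})^2\mid h]$. The events $\{f,f'\in\F_j\}$ are disjoint. Applying Lemma~\ref{l:turan} conditionally on each of them gives $\sum_{j\le J}p_j^24^{-j}\le4sI_h$. By the Cauchy--Schwarz inequality,
\[
\E\bigl[(f-h)(\pi_f)\mid h\bigr]\le2^{-J}+2\sum_{j\le J}p_j2^{-j}\le2^{-J}+4\sqrt{sJI_h}.
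\]
Let $I=\E[(f(a)-\bar f(a))^2]$. The quantity $\E[I_h]$ is twice the expected conditional variance of $f(a)$ given $a$, so it is at most $2I$. The expected objective is therefore at most
\[
2^{-J}+4\sqrt{2sJI}-\gamma I\le2^{-J}+8sJ/\gamma.
\]

\emph{Lower bound.} Let $J=\lfloor\log_4(\gamma/n)\rfloor$ and $\Delta_j=2^{-j-2}$. The actions are $0$ and the pairs $(j,i)$ with $1\le j\le J$ and $1\le i\le n$. We say that $(j,i)$ lies in layer $j$. Define $f_0(0)=0$ and $f_0(j,i)=-\Delta_j$. The class consists of $f_0$ and the functions
\[
f_{j,i}(a)=f_0(a)+2\Delta_j\Ind{a=(j,i)}-\sum_{l>j}\frac{\Delta_l}{\sqrt n}\,\Ind{a\text{ lies in layer }l}.
\]
Take $\bar f=f_0$ and any $p$. Let $p_j$ be the mass of layer $j$ and $R=\sum_j\Delta_jp_j$. The objective of $f_0$ equals $R$. Under $f_{j,i}$, every action other than $(j,i)$ has regret at least $\Delta_j$. Since $p_j/n\le1/2$, the average over $i$ of the objective of $f_{j,i}$ is at least $\Delta_j(\frac12-y_j)$, where
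\[
y_j=\frac\gamma n\Bigl(4\Delta_jp_j+\sum_{l>j}2^{j-l}\Delta_lp_l\Bigr)\qquad\text{and}\qquad\sum_jy_j\le\frac{5\gamma R}n.
\]
So either $R\ge nJ/(20\gamma)$, or some $y_j$ is at most $1/4$. In the second case some objective is at least $\Delta_J/4=2^{-J-4}$, which is at least $nJ/(20\gamma)$ because $\gamma\ge n4^J$.

It remains to bound the star number. Give $f_{j,i}$ the index $j$ and $f_0$ the index $J+1$. Consider a star at scale $\Delta$ whose center has index $k$. It does not contain action $0$, and it has at most $n$ points in layer $k$.

Suppose it has points in layers above $k$, and let $l$ be the highest such layer. The witness of a point in layer $l$ has index at least $l$, since otherwise it agrees with the center on that layer. This witness differs from the center by at most $3\Delta_l$ on layer $l$, so $\Delta<3\Delta_l$. It differs by at least $\Delta_l/\sqrt n$ everywhere on layers $k+1,\dots,l$. By~(\ref{e:star}), these layers contain at most $9n$ points of the star.

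Suppose it has points in layers below $k$, and let $l_0$ and $l_1$ be the lowest and highest such layers. Differences from the center on layer $l_1$ are at most $2\Delta_{l_1}$, so $\Delta<2\Delta_{l_1}$. The witness of a point in layer $l_0$ has index at most $l_0$. It therefore differs from the center by at least $\Delta_{l_1}/\sqrt n$ on layers $l_0+1,\dots,l_1$, and these layers contain at most $4n$ points. Layer $l_0$ contains at most $n$ points. The total is at most $15n$.
\end{proofof}

The analyses of both algorithms use the weights
\[
w_t(f)=\exp\bigl(-(L_t(f)-L_t(f^*))/2\bigr),
\]
with $L_t$ as in Algorithm~\ref{a:pair}. The learner knows them up to a common factor. We write $\E_t$ for expectation conditioned on the first $t-1$ rounds, and $g_f=f-f^*$. The next inequality is the usual exponential moment bound for the square loss.

\begin{lemma}\label{l:step}
For all $f,f'\in\F$,
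\[
\E_t\bigl[w_{t+1}(f)\,w_{t+1}(f')\mid z_t\bigr]\le w_t(f)\,w_t(f')\Bigl(1-\frac{g_f(z_t)^2+g_{f'}(z_t)^2}6\Bigr).
\]
\end{lemma}
\begin{proof}
Let $u=g_f(z_t)$ and $v=g_{f'}(z_t)$. In round $t$, the product of the weights is multiplied by $\exp\bigl(-(u^2+v^2)/2+(u+v)\xi_t\bigr)$. Since $(u+v)^2/8\le(u^2+v^2)/4$, the expectation of this factor is at most $e^{-y}$, where $y=(u^2+v^2)/4\le1/2$. For such $y$ we have $e^{-y}\le1-2y/3$.
\end{proof}

\begin{proofof}{Corollary~\ref{c:adv}}
Let $\bar f_t$ be the average of $\F$ under the weights $w_t$, and let $S_t=\sum_fw_t(f)$. In round $t$, draw $a_t$ from the distribution given by Theorem~\ref{t:dec} for the class $\F_{x_t}$ and the function $\bar f_t(x_t,\cdot)$. Then
\[
\Reg_T\le1+\frac{8\sigma JT}\gamma+\gamma\sum_{t=1}^T\E\bigl[(\bar f_t-f^*)(z_t)^2\bigr].
\]
Lemma~\ref{l:step} with $f'=f^*$ and Jensen's inequality give
\[
\E_t[\ln S_{t+1}\mid z_t]\le\ln S_t-(\bar f_t-f^*)(z_t)^2/6.
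\]
Since $S_1=|\F|$ and $S_{T+1}\ge w_{T+1}(f^*)=1$, the sum above is at most $6\ln|\F|$. Optimizing $\gamma$ and using $2\sqrt{48}<14$ gives the claim.
\end{proofof}

\begin{proofof}{Fact~\ref{f:ucb}}
The class is ordered pointwise. Among three witnesses, two lie on the same side of the center. The farther one differs from the center by more than $\Delta$ at the point of the nearer one, contradicting~(\ref{e:star}).

We show by induction that $a_t\ge K-t+1$ for $t\le K-1$. All earlier actions exceed $K-t+1$ and gave reward zero, so $f_{K-t+1}\in C_t$. Its value at $K-t+1$ exceeds the value of every function at every smaller action, which proves the claim. Each of these rounds has regret $f_1(1)>1/2$.
\end{proofof}

We now analyze PairElim with $\beta=\ln(|\F|T)\ge1$. Let $G_t$ be the indicator of the event that $w_\tau(f)\le e^\beta$ for all $\tau\le t$ and all $f\in\F$. It is determined by the first $t-1$ rounds and is nonincreasing in $t$.

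\begin{lemma}\label{l:good}
We have $\Pr(G_t=0)\le1/T$, and always $R_t\le2$. If $G_t=1$, then $f^*\in V_t$, every $f\in V_t$ has $w_t(f)\ge e^{-\beta}$, and $R_t\le2W_t(x_t)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:step} with $f'=f^*$, each $w_t(f)$ is a nonnegative supermartingale started at $1$. Ville's inequality and a union bound give $\Pr(G_t=0)\le|\F|e^{-\beta}=1/T$.

If $G_t=1$, then $L_\tau(f^*)\le L_\tau(f)+2\beta$ for all $f$ and all $\tau\le t$, so $f^*$ has not been eliminated. Every $f\in V_t$ then has $L_t(f)\le L_t(f^*)+2\beta$, that is, $w_t(f)\ge e^{-\beta}$.

Finally, $a_t=\pi_f(x_t)$ for some $f\in V_t$. With $a^*=\pi_{f^*}(x_t)$, this gives $R_t\le g_f(x_t,a_t)-g_f(x_t,a^*)\le2$. If $f^*\in V_t$, then both actions are in $A_t(x_t)$, and the bound becomes $2W_t(x_t)$.
\end{proof}

Let $m_t^j$ be the $D$-probability of the set of contexts that have level $j$ in round $t$, and define
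\[
\mu_t^j=\E\Bigl[G_t\sum_{i\le j}m_t^i\Bigr]=\Pr\bigl(G_t=1,\ W_t(x_t)>2^{-j}\bigr).
\]
The sets $V_t$, $A_t(x)$ and $P_t^j(x)$ shrink with $t$. Hence $\mu^j_t$ is nonincreasing in $t$. It is also nondecreasing in $j$. The next lemma is the main step of the analysis.

\begin{lemma}\label{l:pot}
Let $j\ge1$ and $b_j=b_{f^*}(2^{-j-1})$. For every $t\le T$,
\[
\sum_{\tau=t}^T\E\bigl[G_\tau\,(m_\tau^j)^2\bigr]\le1344\,\beta\,4^j\,b_j\,\mu_t^j.
\]
\end{lemma}
\begin{proof}
For every context $x$, whatever its level, define
\[
Y_\tau(x)=e^{2\beta}\sum_{(f,f')\in P^j_\tau(x)}w_\tau(f)\,w_\tau(f'),
\qquad\text{and let}\qquad
\Phi_\tau=G_\tau\int\ln\bigl(1+Y_\tau(x)\bigr)\,dD(x).
\]
Suppose $G_\tau=1$. If $W_\tau(x)\le2^{-j}$, then $Y_\tau(x)=0$. Otherwise, Lemma~\ref{l:good} and the definition of $G_\tau$ give $1\le Y_\tau(x)\le|\F|^2e^{4\beta}\le e^{6\beta}$. Hence
\begin{equation}\label{e:start}
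\E[\Phi_t]\le7\beta\mu_t^j.
\end{equation}

Fix a history of $\tau-1$ rounds with $G_\tau=1$, and let $\nu$ be the conditional law of $z_\tau$. When $P_\tau^j(x)$ is nonempty, let $Q_x$ be the distribution on it proportional to $w_\tau(f)w_\tau(f')$, and put
\[
u(x)=\frac16\,\E_{(f,f')\sim Q_x}\,\E_{z\sim\nu}\bigl[g_f(z)^2+g_{f'}(z)^2\bigr].
\]
Since $P^j_{\tau+1}(x)\subseteq P^j_\tau(x)$, Lemma~\ref{l:step} gives $\E_\tau[Y_{\tau+1}(x)]\le(1-u(x))Y_\tau(x)$. By concavity of the logarithm and $Y_\tau(x)\ge1$,
\begin{equation}\label{e:drop}
\E_\tau\bigl[\ln(1+Y_{\tau+1}(x))\bigr]\le\ln(1+Y_\tau(x))-\frac{u(x)\,Y_\tau(x)}{1+Y_\tau(x)}\le\ln(1+Y_\tau(x))-\frac{u(x)}2.
\end{equation}
When $P^j_\tau(x)$ is empty, both $Y_\tau(x)$ and $Y_{\tau+1}(x)$ vanish.

Let $X$ be the set of contexts of level $j$, and suppose that $m=D(X)=m_\tau^j$ is positive. Draw $x$ from $D$ conditioned on $X$, and draw $(f,f')$ from $Q_x$. Let $Z=(x,a)$, where $a$ is the action chosen in Step~4. Let $g$ be whichever of $g_f$ and $g_{f'}$ is larger in absolute value at $Z$. Since $|f(Z)-f'(Z)|>2^{-j}$ and $f^*\in V_\tau$,
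\[
2^{-j-1}<|g(Z)|\le W_\tau(x)\le4\cdot2^{-j-1}.
\]
In particular $b_j\ge1$. So if $b_j=0$, then $G_\tau m_\tau^j=0$ for all $\tau$ and the lemma is trivial.

The law of $Z$ is the conditional law of $z_\tau$ given $x_\tau\in X$. Therefore $\nu$ is at least $m$ times the law of $Z$. With $Z'$ an independent copy of $Z$, the flat case of Lemma~\ref{l:turan} yields
\[
\int_Xu\,dD\ \ge\ \frac{m^2}6\,\E\bigl[g(Z')^2\bigr]\ \ge\ \frac{m^2}{96\cdot4^j\,b_j}.
\]
We integrate~(\ref{e:drop}), using $u\ge0$ outside $X$ and $G_{\tau+1}\le G_\tau$, to obtain
\[
\E_\tau[\Phi_{\tau+1}]\le\Phi_\tau-\frac{G_\tau\,(m_\tau^j)^2}{192\cdot4^j\,b_j}.
\]
This also holds when $G_\tau=0$ or $m=0$. Summing over $\tau=t,\dots,T$, and using $\Phi_{T+1}\ge0$ and~(\ref{e:start}), completes the proof.
\end{proof}

\begin{lemma}\label{l:tail}
Let $j\ge1$ and $B=1344\,\beta\,s_{f^*}(2^{-j-1})$. Then $\mu_t^j\le32B\,4^j/t$ for every $t\le T$.
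\end{lemma}
\begin{proof}
For $i\le j$ we have $b_i\le s_{f^*}(2^{-j-1})$. If $B=0$, Lemma~\ref{l:pot} gives $\mu^j_t=0$. So assume $B\ge1$. For $2t\le T$, monotonicity, the Cauchy--Schwarz inequality and Lemma~\ref{l:pot} give
\[
\m u_{2t}^j\le\sum_{i\le j}\frac1t\sum_{\tau=t}^{2t-1}\E[G_\tau m_\tau^i]
\le\sum_{i\le j}\sqrt{\frac{B\,4^i\mu_t^i}t}
\le2^{j+1}\sqrt{\frac{B\mu_t^j}t}.
\]
Starting from $\mu_1^j\le1$, induction gives $\mu_t^j\le16B\,4^j/t$ when $t$ is a power of two. The general case follows by monotonicity.
\end{proof}

\begin{proofof}{Theorem~\ref{t:main}}
Write $\varepsilon=2^{-J}$ and use Lemma~\ref{l:good}. The event $G_t=0$ contributes at most $2/T$ to $\E[R_t]$. If $G_t=1$ and $W_t(x_t)\le\varepsilon$, then $R_t\le2\varepsilon$, and $R_t=0$ unless $\gap(x_t)\le2\varepsilon$. In the remaining case, $G_t=1$ and $x_t$ has some level $j\le J$, so $R_t\le2^{2-j}$. By Lemma~\ref{l:tail}, with $B=1344\,\beta\,s_{f^*}(\varepsilon/2)$, this case contributes at most
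\[
\sum_{j\le J}2^{2-j}\mu_t^j\le\frac{256B}{\varepsilon t}.
\]
Adding the three contributions proves the theorem.
\end{proofof}

\begin{proofof}{Corollary~\ref{c:rates}}
We treat Parts~1 and~3 together, taking $\kappa=0$ and $c=1$ for Part~1. Let $\eta_t=(s\beta/t)^{1/(2+\kappa)}$. If $\eta_t\ge1$, we use $R_t\le2$. Otherwise, we apply Theorem~\ref{t:main} with the smallest power of two $\varepsilon\ge\eta_t$, which satisfies $\varepsilon/2\ge1/(2\sqrt T)$. In both cases $\E[R_t]=O(\eta_t^{1+\kappa}+1/T)$, and summing over $t$ gives the claims.

For Part~2, take the power of two $\varepsilon\in[\Delta/4,\Delta/2)$. The first term of Theorem~\ref{t:main} vanishes, and the second sums to the stated bound. Without contexts we have $m_t^j\in\{0,1\}$, so Lemma~\ref{l:pot} with $t=1$ reads
\begin{equation}\label{e:count}
\sum_{t=1}^T\E[G_tm_t^j]\le1344\,\beta\,4^j\,b_j.
\end{equation}
When $G_t=1$, a round of level $j$ costs at most $2^{2-j}$, and it costs nothing if $2^{2-j}<\Delta$. Summing over the other levels gives $O\bigl(\beta\,s_{f^*}(\Delta/8)/\Delta\bigr)$.
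\end{proofof}

\begin{proofof}{Theorem~\ref{t:char}}
\emph{Upper bound.} Every flat star of a variant gives a flat star of $\F$ of the same size and scale. Run PairElim on the variant. By~(\ref{e:count}), with $\Delta=2^{-j-1}$, the rounds of level $j$ with $G_t=1$ contribute at most
\[
2^{2-j}\min\bigl\{T,\ 1344\,\beta\,4^j\,b(\Delta)\bigr\}
=\min\Bigl\{8\Delta T,\ \frac{2688\,\beta\,b(\Delta)}{\Delta}\Bigr\}
\le2688\,\beta\,\Lambda_T(\F).
\]
We sum this over $j\le\lceil\log_2T\rceil$. The other rounds with $G_t=1$ have width at most $1/T$ and contribute at most $2$. The rounds with $G_t=0$ also contribute at most $2$.

\emph{Lower bound.} Take a flat star of size $m\ge1$ at scale $\Delta$, with center $h$. Choose $\omega$ so that $\omega g_i(z_i)>\Delta$ for at least half of the indices, and delete the others. By~(\ref{e:star}), the column sums $\sum_{i\ne j}g_i(z_j)^2$ have average at most $\Delta^2$. Delete the indices $j$ whose column sum exceeds $2\Delta^2$. The remaining set $I$ has $|I|\ge m/4$, and flatness gives
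\begin{equation}\label{e:col}
\sum_{i\in I}g_i(z_j)^2\le18\Delta^2\qquad\text{for all }j\in I.
\end{equation}
Form the variant on the actions $z_j$, $j\in I$, with $c=-\omega h-\Delta/2$. Under $h$, each $z_j$ has mean $-\Delta/2$ and the added action is optimal. Under $f_i$, the action $z_i$ has mean larger than $\Delta/2$.

Fix an algorithm. Let $N$ be the number of rounds in which it plays some $z_j$, and let $n$ be the expectation of $N$ under $h$. The regret under $h$ is $n\Delta/2$. This is at least $\min\{\Delta T,m/\Delta\}/2304$ unless
\[
n\le\min\Bigl\{\frac T8,\ \frac m{1152\,\Delta^2}\Bigr\},
\]
which we now assume. If $n_j$ is the expected number of plays of $z_j$ under $h$, then the relative entropy of the history under $h$ with respect to the history under $f_i$ is $2\sum_jn_jg_i(z_j)^2$. By~(\ref{e:col}), for some $i\in I$ it is at most $36n\Delta^2/|I|\le1/8$.

By Pinsker's inequality, these two histories are within $1/4$ in total variation. Under $h$, the event $N\ge T/2$ has probability at most $1/4$. So under $f_i$, with probability at least $1/2$, the added action is played at least $T/2$ times. The regret under $f_i$ is then at least $\Delta T/8$.
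\end{proofof}

\begin{lemma}\label{l:linear}
If $\F-h$ lies in a linear space of dimension $d$, then $s_h(\Delta)\le2d$ for all $\Delta>0$.
\end{lemma}
\begin{proof}
Given a star of size $m$, the matrix $M_{ij}=g_i(z_j)/g_i(z_i)$ has rank at most $d$, trace $m$, and squared Frobenius norm at most $2m$. The inequality $(\mathrm{tr}\,M)^2\le\mathrm{rank}(M)\,\|M\|_F^2$ gives $m\le2d$.
\end{proof}

\end{document}
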